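# Nearly Tight Concave-Convex Decompositions of Polynomial Energies on a Box

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that every polynomial of fixed degree $d$ that is bounded by 1 on $[-1,1]^n$ splits, on that box, into a convex and a concave function whose linearization errors are $O((\log n)^{2d-3})$. We measure the tightness of a decomposition by the largest combined linearization error of its two parts. For pairwise Markov random fields of fixed degree, on any graph, we improve the bound to $O(\log n)$ and attain it in polynomial time. This bound is optimal for $d\ge4$, and the decomposition is within a factor $O(\log n)$ of the tightest one. Its parts are rational functions. Parts of the same degree as the energy cannot match it: for some pairwise quartics they lose a factor $\Omega(\sqrt n/\log n)$. For third-order potentials of degree six, no polynomial-time construction comes within a factor $2^{(\log n)^{1-\varepsilon}}$ of the tightest decomposition, unless NP has randomized quasi-polynomial algorithms.

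## 1 Introduction

MAP inference in a continuous Markov random field (MRF) minimizes an energy that is usually non-convex. The concave-convex procedure (CCCP) [15] splits this energy into a convex and a concave part and repeatedly linearizes the latter. The split is far from unique, and a loose one forces short steps.

Wang, Schwing and Urtasun [14] showed that a polynomial of even degree has a decomposition into polynomials of at most that degree. They searched for one by sum-of-squares programming and left tighter decompositions as future work. Ahmadi and Hall [1] proved that minimizing the average curvature of polynomial parts is NP-hard, and proposed conic relaxations. Other constructions appear in [4] for quadratics and in [12] for general polynomials. To our knowledge, beyond quadratics none of these methods comes with a bound on its loss against the best decomposition. The standard device of adding a multiple of $|x|^2$ guarantees only a factor $O(n)$ in $n$ variables.

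We ask how tight a decomposition can be and when a tight one can be found. Throughout, the domain is a box, the degree $d$ is fixed, and tightness is the largest combined linearization error of the two parts. This error is at least the distance $N(f)$ from the energy $f$ to the affine functions. We show the following.

- Every polynomial energy has a decomposition with error $O((\log n)^{2d-3})\,N(f)$ (Theorem 1).
- For pairwise energies, one semidefinite program yields an explicit decomposition with error $O(\log n)\,N(f)$ (Theorem 2). For $d\ge 4$ the logarithm cannot be removed (Theorem 3).
- For a family of pairwise quartics, quartic parts have error $\Omega(\sqrt n)\,N(f)$, however they are chosen. On this family, CCCP with the separable concave parts of [14, Eqs. (3), (4)] can need $\Omega(\sqrt n)$ iterations to reach a stationarity level that our decomposition reaches in $O(\log n)$ (Theorem 4 and Corollary 1).
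- For third-order potentials of degree six, nearly tight decompositions cannot be constructed efficiently, unless NP has randomized quasi-polynomial algorithms (Theorem 5).

The closest earlier result concerns quadratic forms. For these, Grothendieck's inequality gives a dimension-free decomposition on the box (see Kalton, Konyagin and Veselý [8], and [3] for the algorithmic side). Theorems 1 and 2 extend this to higher degree, at a logarithmic cost. The use of martingales to certify a difference of convex functions also comes from [8] and follows Burkholder's method [5]. The logarithm is that of the Rademacher–Menshov inequality and the main triangle projection [10], which entered approximation algorithms in [6]. The resolvent construction in Section 2.4 is, as far as we know, new.

## 2 Tight Decompositions for Graphical Models with Polynomial Potentials

We first define tightness and recall CCCP. We then prove that nearly tight decompositions exist, and construct them for pairwise models.

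### 2.1 Energies and the Gap of a Decomposition

Let $n,d\ge2$ and $Q=[-1,1]^n$. Any other box reduces to $Q$ by rescaling. We write $|\cdot|$ for the Euclidean norm, $\|f\|=\max_Q|f|$, and $C_d$ for constants that depend only on $d$.

**Definition 1.** *An energy is a polynomial $f$ on $Q$ of degree at most $d$. It has order $k$ if each monomial involves at most $k$ variables, and it is pairwise if it has order 2. We put $N(f)=\min\{\|f-\ell\|:\ell\text{ affine}\}$.*

A decomposition is an identity $f=g-h$ with $g,h$ continuous and convex on $Q$. The parts need not be polynomials. We call $p=g+h$ a *control* of $f$. Equivalently, a control is a continuous function $p$ such that $p+f$ and $p-f$ are convex.

**Definition 2.** *For a continuous convex function $p$ on $Q$, let*
$$\operatorname{gap}(p)=\sup\{p(y)-p(x)-\langle\xi,y-x\rangle:\ x\in\operatorname{int}Q,\ y\in Q,\ \xi\in\partial p(x)\}.$$
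*Let $\operatorname{OPT}(f)$ be the infimum of $\operatorname{gap}(p)$ over all controls $p$ of $f$.*

**Proposition 1.** *Every decomposition satisfies $N(f)\le\operatorname{gap}(p)$ and*
$$\operatorname{gap}(h)\le\operatorname{gap}(p)\le2\operatorname{gap}(h)+C_dN(f).$$

*Proof.* The linearization errors $E_g,E_h$ from $x$ to $y$ are nonnegative, with $E_g+E_h=E_p$ and $E_g-E_h=E_f$. Thus $|E_f|\le E_p$, and taking $x=0$ gives the first claim.

The error $E_f$ is unchanged when an affine function is subtracted from $f$. It is also a fixed linear functional of the polynomial $t\mapsto f(x+t(y-x))$ on $[0,1]$. Hence $|E_f|\le C_dN(f)$, and the second claim follows from $E_h\le E_p=2E_h+E_f$. $\square$

The quantity $\operatorname{gap}(h)$ is the largest amount by which a CCCP surrogate exceeds the energy. Its optimum is zero exactly when $f$ is convex on $Q$, which is NP-hard to decide [2]. We therefore state approximation ratios for $\operatorname{gap}(p)$.

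We use Grothendieck's inequality in the following form [3, 9]. For a real matrix $B$, let $\|B\|_{\infty\to1}$ be the maximum of $s^TBs'$ over $\|s\|_\infty,\|s'\|_\infty\le1$. There is a constant $K_G<2$ such that all Euclidean vectors $a_i,b_j$ satisfy
$$\sum_{i,j}B_{ij}\langle a_i,b_j\rangle\le K_G\|B\|_{\infty\to1}\max_i|a_i|\max_j|b_j|.\tag{1}$$

### 2.2 Inference via CCCP

From a point $x$, CCCP takes $\xi\in\partial h(x)$, with $\xi=\nabla h(x)$ for smooth $h$, and moves to
$$x^+\in\arg\min_{z\in Q}\ g(z)-\langle\xi,z\rangle.\tag{2}$$
We count iterations assuming that (2) is solved exactly. We measure stationarity by
$$G(x)=\max_{s\in Q}\langle\nabla f(x),x-s\rangle,$$
which vanishes exactly at first-order stationary points. We compare it with $\operatorname{osc}f=\max_Qf-\min_Qf$.

### 2.3 Existence of a Nearly Tight Decomposition

Let $Q'=(-2,2)^n$, and let $r_0,r_1,\dots$ be independent uniform signs. A sequence is *predictable* if its $k$-th term is a function of $r_0,\dots,r_{k-1}$. A *walk* from $x$ is a finite sequence
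$$X_0=x,\qquad X_{k+1}=X_k+r_k\Delta_k\quad(0\le k<T)$$
that always stays in $Q'$, where $(\Delta_k)$ is predictable and $|\Delta_k|\le1/n$. Define
$$\delta f(x,\Delta)=\tfrac12\big(f(x+\Delta)+f(x-\Delta)\big)-f(x),\qquad V(x)=\sup\ \mathbb E\sum_k|\delta f(X_k,\Delta_k)|,$$
where the supremum is over all walks from $x$.

**Lemma 1.** *If $V\le M$ on $Q'$, then $p=-V$ is a control of $f$ with $\operatorname{gap}(p)\le3M$.*

*Proof.* Follow one step $\pm\Delta$ by nearly optimal walks from $x\pm\Delta$, padded with zero steps to equal length. This gives
$$V(x)\ge|\delta f(x,\Delta)|+\tfrac12\big(V(x+\Delta)+V(x-\Delta)\big).$$
So $p\pm f$ are bounded and midpoint convex on every ball of radius at most $1/n$ in $Q'$. They are therefore continuous and locally convex, and hence convex on $Q'$.

For $x\in\operatorname{int}Q$, $\xi\in\partial p(x)$ and $v\in Q$, we have $\langle\xi,v\rangle\le p(x+v)-p(x)\le M$. Thus $|\langle\xi,y-x\rangle|\le2M$ for $y\in Q$, and the gap is at most $3M$. $\square$

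Fix a walk. Let $S_i=\sum_k\Delta_{k,i}^2$, $S=\max_iS_i$ and $q=\max(2d,\lceil\log n\rceil)$.

**Lemma 2.** *We have $\mathbb E\sum_k|\Delta_k|^2\le4n$ and $\|S\|_{L^q}\le4eq$. For every predictable complex sequence with $|v_k|\le1$,*
$$\Big\|\,\big\|\textstyle\sum_kv_kr_k\Delta_k\big\|_\infty\Big\|_{L^q}\le8eq.$$

*Proof.* Given $r_0,\dots,r_{j-1}$, the expectation of $\sum_{k\ge j}\Delta_{k,i}^2$ equals that of $X_{T,i}^2-X_{j,i}^2$, which is at most 4. This proves the first claim. Next,
$$S_i^q\le q!\sum_{k_1\le\dots\le k_q}\Delta_{k_1,i}^2\cdots\Delta_{k_q,i}^2.$$
Applying the conditional bound $q$ times, starting with the last index, gives $\mathbb ES_i^q\le q!\,4^q\le(4q)^q$.

Burkholder's inequality [5] says that real predictable multipliers in $[-1,1]$ increase the $L^q$ norm of a martingale by a factor of at most $q-1$, for $q\ge2$. Since $|X_{T,i}-X_{0,i}|\le4$, each coordinate of $\sum_kv_kr_k\Delta_k$ has $L^q$ norm at most $8q$. In both estimates, taking a maximum over $n$ coordinates costs a factor $n^{1/q}\le e$. $\square$

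The number of steps is not bounded in terms of $n$, so we group them with the predictable clock
$$J_k=\Big\lfloor n^2\sum_{j<k}|\Delta_j|^2\Big\rfloor.$$
Steps with the same clock value form a *block*. The position at the start of the block that contains step $k$ is
$$Y_k=X_0+\sum_{j:\,J_j<J_k}r_j\Delta_j.$$

**Lemma 3.** $\ \mathbb E\sum_k|X_k-Y_k|\,|\Delta_k|^2\le12$.

*Proof.* Let $s_b=\sum_{k:J_k=b}|\Delta_k|^2$, so that $s_b\le2/n^2$. Let $\mu_b$ be the largest Euclidean norm reached by the martingale $\sum_{j<k}\mathbf 1[J_j=b]\,r_j\Delta_j$. Within block $b$ we have $|X_k-Y_k|\le\mu_b$, and Doob's inequality gives $\mathbb E\mu_b^2\le4\,\mathbb Es_b$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb E\sum_bs_b\mu_b\le\Big(\frac2{n^2}\cdot4n\Big)^{1/2}(16n)^{1/2}<12.\qquad\square$$

Inequality (1) applies to one fixed matrix, whereas the Hessian of $f$ changes along the walk. The next lemma deals with this by writing all the $Y_k$ as combinations of the same vectors.

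**Lemma 4.** *Let $e(t)=\exp(2\pi it)$. There are random functions $K(\theta)\in\mathbb C$ and $Z(\theta)\in\mathbb C^n$, not depending on $k$, such that*
$$Y_k=\int_{-1/2}^{1/2}e(\theta J_k)K(\theta)Z(\theta)\,d\theta\quad\text{for all }k.$$
*Moreover, $W=\int_{-1/2}^{1/2}|K(\theta)|\,\|Z(\theta)\|_\infty\,d\theta$ satisfies $\|W\|_{L^d}\le C_d(\log n)^2$.*

*Proof.* Put $R=J_T+1$ and
$$K(\theta)=\sum_{l=1}^Re(-l\theta),\qquad Z(\theta)=e(\theta)X_0+\sum_je(-\theta J_j)\,r_j\Delta_j.$$
For an integer $l\le R$, the integral of $K(\theta)e(l\theta)$ is 1 if $l\ge1$ and 0 otherwise. This proves the identity for every outcome of the signs.

We have $|K(\theta)|\le\min(R,1/(2|\theta|))$ and $R\le1+n^3S$. By Lemma 2, $\|Z(\theta)\|_\infty$ has $L^q$ norm at most $2+8eq$ for each $\theta$. Since $q\ge2d$, the inequalities of Minkowski and Hölder give
$$\|W\|_{L^d}\le(2+8eq)\int_{-1/2}^{1/2}\min\Big(1+4eqn^3,\frac1{2|\theta|}\Big)d\theta\le C_d(\log n)^2.\qquad\square$$

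**Theorem 1.** *Every polynomial $f$ of degree at most $d$ on $[-1,1]^n$ satisfies*
$$N(f)\le\operatorname{OPT}(f)\le C_d(\log n)^{2d-3}N(f).$$

*Proof.* The lower bound is Proposition 1. For the upper bound, subtract an affine function so that $\|f\|=N(f)$.

Write the homogeneous part of degree $m$ as $A(x,\dots,x)$, with $A$ symmetric and multilinear. Interpolation of $t\mapsto f(tx)$, followed by polarization, gives $|A|\le C_dN(f)$ on $Q^m$. Controls add and the gap is subadditive. We may therefore assume that $f(x)=A(x,\dots,x)$, with $2\le m\le d$ and $|A|\le1$ on $Q^m$.

With exponents denoting repeated arguments,
$$\delta f(X_k,\Delta_k)=\sum_{j\ge2\text{ even}}\binom mjA(X_k^{m-j},\Delta_k^j).$$
The terms with $j\ge4$ are at most $C_d|\Delta_k|^2/n^2$ in absolute value. In the term $j=2$, replacing $X_k$ by $Y_k$ costs at most $C_d|X_k-Y_k||\Delta_k|^2$. By Lemmas 2 and 3,
$$\mathbb E\sum_k|\delta f(X_k,\Delta_k)|\le C_d+C_d\,\mathbb E\sum_k|A(Y_k^{m-2},\Delta_k,\Delta_k)|.\tag{3}$$

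Fix an outcome of the signs and real vectors $z_1,\dots,z_{m-2}$. Apply (1) to the matrix $A(z_1,\dots,z_{m-2},\cdot,\cdot)$, with $a_i=(\epsilon_k\Delta_{k,i})_k$ and $b_j=(\Delta_{k,j})_k$. For suitable signs $\epsilon_k$ this gives
$$\sum_k|A(z_1,\dots,z_{m-2},\Delta_k,\Delta_k)|\le K_G\,S\prod_l\|z_l\|_\infty.$$
For complex $z_l$ the same bound holds with an extra factor $2^{m-2}$.

Now substitute Lemma 4 into each of the first $m-2$ arguments. The factors $e(\theta J_k)$ have modulus one, so
$$\sum_k|A(Y_k^{m-2},\Delta_k,\Delta_k)|\le2^{m-2}K_G\,S\,W^{m-2}.$$
By Hölder's inequality, the right side has expectation at most $C_d(\log n)^{1+2(m-2)}$. Hence (3) gives $V\le C_d(\log n)^{2d-3}$, and Lemma 1 completes the proof. $\square$

### 2.4 Constructing a Nearly Tight Decomposition of Pairwise Energies

The control in Theorem 1 is a supremum over all walks and gives no efficient algorithm. For pairwise energies we replace it by a formula.

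As in [14], we start from a basis of convex polynomials. Let
$$\psi_a(t)=\Big(\frac{t+a+1}{d+2}\Big)^d,\qquad a=1,\dots,d.$$
Their derivatives are linearly independent by Vandermonde's determinant. So $1,\psi_1,\dots,\psi_d$ is a basis of the univariate polynomials of degree at most $d$. On $[-1,1]$,
$$0<\psi_a\le1,\qquad0<\psi_a''\le1,\qquad(\psi_a')^2\le2\psi_a''.\tag{4}$$

Index $\mathbb R^{nd}$ by pairs $\alpha=(i,a)$, and put $u_\alpha=\psi_a(x_i)$. A pairwise energy can be written as
$$f(x)=\sum_if_i(x_i)+u^TBu,\tag{5}$$
where $\deg f_i\le d$, the matrix $B$ is symmetric, and $B_{(i,a),(i,b)}=0$. Let $\kappa_i$ be the sum of the absolute values of the coefficients of $f_i''$.

**Lemma 5.** $\ \|B\|_{\infty\to1}+\sum_i\kappa_i\le C_dN(f)$.

*Proof.* Let $\ell$ attain $N(f)$. Then $f-\ell=F(u)$, where $F(u)=c+\langle\beta,u\rangle+u^TBu$ and $f_i''=\sum_a\beta_{(i,a)}\psi_a''$.

The curve $(\psi_1,\dots,\psi_d)$ lies in no affine hyperplane. Its convex hull therefore contains a cube of half-width $\eta>0$, depending only on $d$. Let $\bar u\in[0,1]^{nd}$ consist of $n$ copies of the center of this cube.

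For each $s\in[-1,1]^{nd}$ there are independent random variables $x_i\in[-1,1]$ with $\mathbb Eu=\bar u+\eta s$. The diagonal blocks of $B$ vanish, so $\mathbb EF(u)=F(\bar u+\eta s)$. Thus $|F(\bar u+\eta s)|\le N(f)$.

Second differences give $|s^TBs|\le2N(f)/\eta^2$, and polarization gives $\|B\|_{\infty\to1}\le4N(f)/\eta^2$. First differences then give $\|\beta\|_1\le N(f)/\eta+2\|B\|_{\infty\to1}$, which bounds $\sum_i\kappa_i$. $\square$

If $B=0$, the control $\frac12\sum_i\kappa_ix_i^2$ already satisfies Theorem 2 below. We assume $B\ne0$ from now on.

**Lemma 6.** *There is a positive diagonal matrix $D=\operatorname{diag}(D_\alpha)$ with*
$$-D\preceq B\preceq D,\qquad\operatorname{tr}D\le4K_G\|B\|_{\infty\to1},\qquad D_\alpha\ge\frac{\operatorname{tr}D}{2nd}.$$
*For rational $B$ it can be found in polynomial time.*

*Proof.* Consider the strictly feasible semidefinite program
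$$\min\ \operatorname{tr}D^\circ\quad\text{s.t.}\quad D^\circ\text{ diagonal},\quad-D^\circ\preceq B\preceq D^\circ.\tag{6}$$
Its dual maximizes $\langle B,P-P'\rangle$ over $P,P'\succeq0$ with $\operatorname{diag}(P+P')=\mathbf 1$. Write $P,P'$ as Gram matrices of vectors $v_\alpha,v'_\alpha$. Then $(P-P')_{\alpha\beta}$ is the inner product of the unit vectors $(v_\alpha,v'_\alpha)$ and $(v_\beta,-v'_\beta)$. By (1), the optimum is at most $K_G\|B\|_{\infty\to1}$.

The optimum is also at least $\max|B_{\alpha\beta}|$. So an approximate solution, shifted by a small multiple of $I$, gives a feasible $D^\circ$ within a factor 2 in polynomial time. Take $D=D^\circ+\frac{\operatorname{tr}D^\circ}{nd}I$. $\square$

The matrix $D$ alone does not dominate the Hessian of (5). That Hessian contains the local fields $(Bu)_\alpha$, which can be much larger than $D_\alpha$. We need convex functions whose curvature is large only where these fields are large.

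Let $\langle v,v'\rangle_D=v^TDv'$, $\hat B=D^{-1}B$ and $U=\operatorname{diag}(u)$. Both $\hat B$ and $U$ are self-adjoint contractions for this inner product. For real $|t|\le1/9$, define
$$w(t)=(I-t\hat BU)^{-1}\mathbf 1=\sum_{k\ge0}t^k(\hat BU)^k\mathbf 1,\qquad R_t(x)=\langle u,w(t)\rangle_D.\tag{7}$$
The derivative of $w$ in $t$ recovers the local fields:
$$(Bu)_\alpha=D_\alpha w_\alpha'(0).$$
For $x\in Q$ and a direction $y\in\mathbb R^n$, put $\omega_\alpha=D_\alpha\psi_a''(x_i)y_i^2$ and $v_\alpha=\psi_a'(x_i)y_i$. By (4), $D_\alpha v_\alpha^2\le2\omega_\alpha$.

**Lemma 7.** *For $|t|\le1/9$,*
$$\frac12\sum_\alpha\omega_\alpha w_\alpha(t)^2\le y^T\nabla^2R_t(x)\,y\le\frac32\sum_\alpha\omega_\alpha w_\alpha(t)^2.$$

*Proof.* First regard $w$ and $R_t$ as functions of $u$. Let a dot denote the derivative in the direction $v$, and let $\circ$ denote the entrywise product. Differentiating $w=\mathbf 1+t\hat BUw$ gives
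$$\dot w=t(I-t\hat BU)^{-1}\hat B(v\circ w),\qquad\text{so}\qquad\|\dot w\|_D\le\tfrac18\|v\circ w\|_D.$$
By self-adjointness,
$$\langle u,\dot w\rangle_D=\langle t\hat BUw,v\circ w\rangle_D=\langle w-\mathbf 1,v\circ w\rangle_D.$$
Therefore
$$\dot R_t=\sum_\alpha D_\alpha v_\alpha w_\alpha^2,\qquad\ddot R_t=2\langle v\circ w,\dot w\rangle_D.\tag{8}$$
The chain rule gives $y^T\nabla^2R_t(x)y=\sum_\alpha\omega_\alpha w_\alpha^2+\ddot R_t$. Finally,
$$|\ddot R_t|\le\tfrac14\|v\circ w\|_D^2\le\tfrac12\sum_\alpha\omega_\alpha w_\alpha^2.\qquad\square$$

So $R_t$ is convex, with curvature governed by the values $w_\alpha(t)$. The fields involve the derivative $w_\alpha'(0)$ instead. Passing from values to this derivative costs one logarithm.

**Lemma 8.** *Let $L=\lceil\log(2nd)\rceil$. One can compute rational nodes $t_1,\dots,t_{2L}\in[-\frac19,\frac19]$ and rational weights $c_j>0$, depending only on $n$ and $d$, such that $\sum_jc_j\le2L$ and*
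$$|w_\alpha'(0)|\le9\sum_jc_jw_\alpha(t_j)^2+36L\qquad\text{for all }\alpha\text{ and }x\in Q.$$

*Proof.* Put $\theta_j=(2j-1)\pi/(2L)$ and $c_j^\circ=1/(4L\sin^2(\theta_j/2))$. M. Riesz's interpolation formula [13] states that $\sum_jc_j^\circ=L$ and that
$$\tau'(0)=\sum_{j=1}^{2L}(-1)^{j+1}c_j^\circ\,\tau(\theta_j)$$
for every trigonometric polynomial $\tau$ of degree at most $L$.

Let $\rho=\sqrt{2nd}$. Choose rational $c_j\in[c_j^\circ,2c_j^\circ]$, and rational $t_j\in[-\frac19,\frac19]$ within $1/(4\rho)$ of $\frac19\sin\theta_j$.

Since $\|(\hat BU)^k\mathbf 1\|_D^2\le\operatorname{tr}D$, Lemma 6 bounds every Taylor coefficient of $w_\alpha$ by $\rho$. Let $P$ be the Taylor polynomial of $w_\alpha$ of degree $L$. On $[-\frac19,\frac19]$ we have $|P-w_\alpha|\le\rho\,9^{-L}/8\le\frac12$ and $|w_\alpha'|\le2\rho$. Hence
$$\big|P(\tfrac19\sin\theta_j)\big|\le|w_\alpha(t_j)|+1\le w_\alpha(t_j)^2+2.$$
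Apply Riesz's formula to $\tau(\theta)=P(\frac19\sin\theta)$, for which $\tau'(0)=w_\alpha'(0)/9$. $\square$

**Theorem 2.** *Let $f$ be a pairwise energy of degree at most $d$ on $[-1,1]^n$. The rational function*
$$p(x)=36\sum_{j=1}^{2L}c_jR_{t_j}(x)+(4+72L)R_0(x)+\frac12\sum_i\kappa_ix_i^2\tag{9}$$
*is a control of $f$. It satisfies $y^T\nabla^2p(x)y\le C_d\log n\cdot N(f)$ for all $x,y\in Q$, and*
$$\operatorname{gap}(p)\le C_d\log n\cdot N(f)\le C_d\log n\cdot\operatorname{OPT}(f).$$
*For fixed $d$ and rational coefficients, $p$ can be constructed and evaluated in polynomial time.*

*Proof.* By (5),
$$y^T\nabla^2f\,y=\sum_if_i''y_i^2+2v^TBv+2\sum_\alpha\omega_\alpha w_\alpha'(0).$$
We have $|v^TBv|\le v^TDv\le2\sum_\alpha\omega_\alpha$. Lemma 8 then gives
$$|y^T\nabla^2f\,y|\le\sum_i\kappa_iy_i^2+(4+72L)\sum_\alpha\omega_\alpha+18\sum_jc_j\sum_\alpha\omega_\alpha w_\alpha(t_j)^2.$$
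Since $y^T\nabla^2R_0\,y=\sum_\alpha\omega_\alpha$, Lemma 7 shows that the right side is at most $y^T\nabla^2p\,y$. So $p$ is a control.

For $y\in Q$ we have $\omega_\alpha\le D_\alpha$. Also $\|w(t)\|_D^2\le(9/8)^2\operatorname{tr}D$. The upper bound in Lemma 7 gives
$$y^T\nabla^2p\,y\le O(L)\operatorname{tr}D+\sum_i\kappa_i,$$
which is at most $C_d\log n\cdot N(f)$ by Lemmas 5 and 6. Taylor's formula bounds the gap by twice this quantity, and Proposition 1 gives $N(f)\le\operatorname{OPT}(f)$.

The construction solves (6) once. By (7) and (8), evaluating $p$ and $\nabla p$ takes $2L$ linear solves of size $nd$. $\square$

**Algorithm 1** CCCP with a nearly tight decomposition, for pairwise energies

1. Write $f$ in the form (5) and compute $D$ from (6).
2. Form $p$ by (9), and set $g=(p+f)/2$ and $h=(p-f)/2$.
3. From any point of $Q$, repeat step (2) until $G$ is below the desired tolerance.

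**Corollary 1.** *For a pairwise energy of degree at most $d$ and $0<\varepsilon\le1$, Algorithm 1 reaches a point with $G(x)\le\varepsilon\operatorname{osc}f$ within $C_d\,\varepsilon^{-2}\log n$ iterations.*

*Proof.* We use the standard Frank–Wolfe estimate [11] (see [16] for its relation to CCCP). Let $\Omega=\operatorname{osc}f\ge N(f)$, and assume $\Omega>0$. Since $\nabla^2g\preceq\nabla^2p$, Theorem 2 gives $y^T\nabla^2g\,y\le\Lambda\Omega$ for $y\in Q$, where $1\le\Lambda\le C_d\log n$.

Let $s$ attain $G(x)$, and compare $x^+$ with $x+\gamma(s-x)$ in (2). This gives
$$f(x^+)\le f(x)-\gamma G(x)+2\gamma^2\Lambda\Omega\qquad(0\le\gamma\le1).$$
If $G(x)>\varepsilon\Omega$, the choice $\gamma=\varepsilon/(4\Lambda)$ shows that the energy drops by at least $\varepsilon^2\Omega/(8\Lambda)$. This can happen at most $8\Lambda/\varepsilon^2$ times. $\square$

## 3 Evaluation on Three Families of Energies

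We now test these bounds analytically. Two of the three examples use the following lemma.

**Lemma 9.** *Let $p$ be a control of $f(x)=F(x_1^2,\dots,x_n^2)$. Let $\sigma$ be uniform on $\{\pm1\}^n$, and put $\zeta=\frac12(p(\sigma)+p(-\sigma))-p(0)$. Then $0\le\zeta\le\operatorname{gap}(p)$. Moreover, if a chain $0=u^0,\dots,u^n=\mathbf 1$ raises one coordinate from 0 to 1 at each step, then*
$$\mathbb E\zeta\ge\sum_j|F(u^{j+1})-F(u^j)|.$$

*Proof.* The variable $\zeta$ is the average of two linearization errors at 0, which gives the first claim. For the second, average over the sign of the newly raised coordinate. Convexity of $p\pm f$ gives
$$\mathbb Ep(\sigma\circ u^{j+1})-\mathbb Ep(\sigma\circ u^j)\ge|F(u^{j+1})-F(u^j)|.$$
Summing over $j$ finishes the proof. $\square$

### 3.1 Hilbert Couplings: The Logarithm Is Necessary

We use the classical extremal matrix for the triangle projection [10].

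**Theorem 3.** *For $n=2k\ge4$, the pairwise quartic*
$$f(x,y)=\sum_{1\le i\ne j\le k}\frac{x_i^2y_j^2}{i-j}$$
*satisfies $\operatorname{OPT}(f)\ge c\log n\cdot N(f)$, with an absolute constant $c>0$.*

*Proof.* By Hilbert's inequality, the coefficient matrix has operator norm at most $\pi$. Hence $N(f)\le\pi k$.

In Lemma 9, raise the coordinates in the order $y_1,x_1,y_2,x_2,\dots$. Raising $x_i$ changes $F$ by $\sum_{j<i}1/(i-j)\ge\log i$. Every control therefore has gap at least $\log k!$. $\square$

### 3.2 Hadamard Couplings: Quartic and Separable Parts Are Loose

Let $k\ge2$ be a power of two, $n=2k$, and $H$ a Hadamard matrix of order $k/2$. Define
$$B=H\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad f(x,y)=\sum_{i,j}B_{ij}x_i^2y_j^2.\tag{10}$$
The matrix $B$ has operator norm $\sqrt{2k}$. Each of its rows and columns has $k/2$ entries of each sign. Also $\max_Qf=-\min_Qf=\|H\|_{\infty\to1}$. Khintchine's inequality and the operator norm of $H$ give
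$$k^{3/2}/4\le\|f\|\le k^{3/2}.$$

**Theorem 4.** *For the energy (10):*

*(a) Every control that is a polynomial of degree at most four has gap at least $k^2/16$. This is $\Omega(\sqrt n)\,N(f)$ and $\Omega(\sqrt n/\log n)\operatorname{OPT}(f)$.*

*(b) Suppose that $h$ is a sum of univariate functions and that CCCP starts at a maximizer of $f$. Then $G\ge\operatorname{osc}f$ throughout the first $\lfloor\sqrt k/256\rfloor$ iterations.*

*Proof.* (a) Write $z=(x,y)$ and $u_l=z_l^2$. Averaging $p$ over all sign changes keeps it a control and does not increase its gap. So we may assume that
$$p=p(0)+\sum_la_lu_l+\sum_{l<l'}b_{ll'}u_lu_{l'}+\sum_le_lu_l^2,$$
with $b$ symmetric. Put $\lambda_l(u)=a_l+\sum_{l'\ne l}b_{ll'}u_{l'}$. Then $\partial_l^2p=2\lambda_l(u)+12e_lu_l$, and convexity gives
$$\lambda_l\ge0\ \text{ on }[0,1]^n,\qquad e_l\ge-\lambda_l(0)/6.$$

For the coordinate $x_i$, the inequality $\partial_i^2p\ge|\partial_i^2f|$ at $x_i=0$ gives $\lambda_i(u)\ge|\sum_jB_{ij}y_j^2|$. So $\lambda_i$ reaches $k/2$ somewhere on $[0,1]^n$. The value of a nonnegative affine function at the center $u^*=\frac12\mathbf 1$ is at least half its maximum. Thus $\lambda_i(u^*)\ge k/4$.

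Since $\nabla p(0)=0$,
$$\operatorname{gap}(p)\ge p(\mathbf 1/\sqrt2)-p(0)=\frac14\sum_l\big(\lambda_l(0)+\lambda_l(u^*)+e_l\big)\ge\frac{k^2}{16}.$$
The two comparisons follow from $N(f)\le k^{3/2}$ and Theorem 2.

(b) For each $l$, the other coordinates can be fixed so that $f=-\frac k2z_l^2+\text{const}$. Since $f+h$ is convex and $h$ is separable, $h$ is $k$-strongly convex. A CCCP step $\Delta$ therefore lowers $f$ by at least $\frac k2|\Delta|^2$.

On $Q$ we have $|\nabla f|\le4k$. Hence $|\Delta|\le8$, and each step lowers $f$ by at most $32k$. For the stated number of iterations, $f$ thus stays at least $\|f\|/2$. By homogeneity,
$$G(z)\ge\langle\nabla f(z),z\rangle=4f(z)\ge2\|f\|=\operatorname{osc}f.\qquad\square$$

Part (a) applies even to exact solutions of the NP-hard same-degree programs in [1, 14]. The loss comes from the restriction on the degree, before any sum-of-squares relaxation. Part (b) covers Eqs. (3) and (4) of [14], because convex monomials are univariate.

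### 3.3 Parity Constraints: Third-Order Potentials Are Hard

Consider a system of linear equations modulo 2 in $\nu$ variables, with exactly three variables per equation. It defines a multilinear cubic $F(s)=\sum\pm s_as_bs_c$, whose value at a vertex of the cube is the number of satisfied equations minus the number of violated ones. Since $F$ is odd and multilinear, $\|F\|$ is twice the optimal advantage over a random assignment.

Håstad and Venkatesh [7] (see also [9]) proved that, for every $\varepsilon\in(0,1)$, approximating this advantage within a factor $2^{(\log\nu)^{1-\varepsilon}}$ is *quasi-NP-hard*, that is, NP-hard under quasi-polynomial-time reductions. Theorem 1 transfers this to decompositions.

**Theorem 5.** *Fix $\varepsilon\in(0,1)$ and let $\gamma_n=2^{(\log n)^{1-\varepsilon}}$.*

*(a) Approximating $\operatorname{OPT}(f)$ within a factor $\gamma_n$ is quasi-NP-hard for cubic energies.*

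*(b) Suppose that a polynomial-time algorithm, given any energy of order three and degree six, outputs a control $p$ with $\operatorname{gap}(p)\le\gamma_n\operatorname{OPT}(f)$, in a form that can be evaluated in polynomial time. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$.*

*Proof.* (a) The distance from $t^3$ to the affine functions on $[-1,1]$ is $1/4$. Restricting $F$ to the line through the origin and a maximizer gives $\|F\|/4\le N(F)\le\|F\|$. By Theorem 1, $\operatorname{OPT}(F)$ determines $\|F\|$ within a factor $O((\log n)^3)$. This factor is absorbed by applying [7] with $\varepsilon/2$.

(b) Assume $F\ne0$, so that $\|F\|\ge1$. Let $n=2\nu$ and
$$f(x,y)=F(x_1^2-y_1^2,\dots,x_\nu^2-y_\nu^2).$$
This energy has order three and degree six, and $\|f\|=\|F\|$. By Theorem 1, the algorithm returns a control with $\operatorname{gap}(p)\le\Gamma\|F\|$, where $\Gamma=C_6(\log n)^9\gamma_n$.

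Apply Lemma 9 with a chain through a 0–1 point at which $f=\|F\|$. We obtain
$$0\le\zeta\le\Gamma\|F\|,\qquad\mathbb E\zeta\ge\|F\|.$$
So $\zeta\ge\|F\|/2$ with probability at least $1/(2\Gamma)$. With probability at least $2/3$, the largest of $\lceil4\Gamma\rceil$ independent samples lies between $\|F\|/2$ and $\Gamma\|F\|$. Evaluating $p$ to additive error $1/10$ changes only the constants.

This approximates $\|F\|$ within a factor $O(\Gamma)$ in randomized polynomial time. For large $\nu$ that factor is below $2^{(\log\nu)^{1-\varepsilon/2}}$, and [7] gives the conclusion. $\square$

## 4 Conclusions

On a box and for fixed degree, the smallest linearization error of a concave-convex decomposition agrees with the distance of the energy from the affine functions, up to a power of $\log n$. For pairwise energies of degree at least four, the worst-case ratio is $\Theta(\log n)$, and an explicit rational decomposition meets this bound in polynomial time. For third-order potentials of degree six, nearly tight decompositions exist but cannot be constructed efficiently, unless NP has randomized quasi-polynomial algorithms.

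Three questions remain open. We do not know the best exponent in Theorem 1. Theorem 3 shows that $\log n$ is optimal relative to $N(f)$, but it does not rule out a better approximation of $\operatorname{OPT}(f)$ for pairwise energies. Finally, Theorem 4 excludes quartic parts for quartic energies, and we do not know whether polynomial parts of some larger fixed degree can come within a polylogarithmic factor.
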